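# ON THE COMPLETENESS OF NONLINEAR SYSTEMS WITH ONE NONDOMINANT ROW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear overrelaxation methods with suitable parameters converge locally if the Jacobian at the solution is an H-matrix. We determine what this hypothesis gives globally when it holds at every point. For $C^2$ systems given by an evaluation circuit, with prescribed bounds $2^b$ on the derivatives and on the inverse Jacobian, the problem is polynomially equivalent to the one in which the Jacobian is only nonsingular. Both are complete for the class PromiseUEOPL. This remains true if, at each point, the Jacobi iteration matrix has square zero and all rows of the Jacobian except at most one are strictly diagonally dominant.

*AMS Mathematics Subject Classification (2020):* 65H10, 68Q17, 15B48

*Key words and phrases:* Nonlinear systems, relaxation methods, H-matrices, P-matrices, complete problems.

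## 1. Introduction

We are concerned with the system

$$Fx=0,\qquad F=(f_1,\dots,f_n):\mathbf R^n\to\mathbf R^n, \tag{1}$$

when no good approximation of its solution $x^*$ is available.

Herceg [9] proved the local convergence of the VAOR-Newton method when $F'(x^*)$ is an H-matrix. For several subclasses he constructed a diagonal matrix $W$ which makes $F'(x^*)W$ strictly diagonally dominant. One of them, given by his condition (6), consists of the matrices $[a_{ij}]$ with positive diagonal for which there is an index $p$ with

$$a_{pp}\,(a_{jj}-P_j+|a_{jp}|)>P_p\,|a_{jp}|,\qquad j\ne p, \tag{2}$$

where $P_j=\sum_{l\neq j}|a_{jl}|$. Here $W$ differs from the unit matrix in at most one entry.

It is natural to ask whether such a condition, if it holds at every point, allows (1) to be solved efficiently from an arbitrary start. Global convergence of relaxation is known for diagonally dominant mappings [11] and for surjective M-functions [13]. For contractions in the maximum norm, polynomially many evaluations suffice [4]. Lower bounds for order-preserving mappings of grids have recently been found in [1], [3]. None of this covers (2) when $p$ and $W$ vary with $x$, although the solution is then unique by the Gale-Nikaido theorem [7].

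We shall answer the question by an exact classification. Fearnley, Gordon, Mehta and Savani [5] introduced the class PromiseUEOPL of search problems whose solution is the end of a unique line with an increasing potential. It contains the P-matrix linear complementarity problem, the search for the sink of a unique sink orientation, and simple stochastic games. The complete problems in [5] are discrete, and we know of no earlier complete problem defined by a condition on a Jacobian.

We consider $C^2$ mappings given by a circuit, with bounds $2^b$ on the derivatives and on the inverse Jacobian, and we count $b$ in the size of the input. We prove that (1) is complete for PromiseUEOPL under each of the following promises on $F'(x)$, $x\in\mathbf R^n$: it is nonsingular, it is a P-matrix, it is an H-matrix, or it satisfies (2). In particular, every such system with a nonsingular Jacobian reduces in polynomial time to a system which satisfies (2) and has at most one nondominant row at each point.

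Several tools have predecessors. The recursion in Theorem 4 is a smooth form of the one used in [5] for one-permutation discrete contractions. The graded multipliers in Theorem 5 go back to Fisher and Fuller [6]. The oscillations in Theorem 2 are in the spirit of convex integration [8], and the change of variables in Theorem 3 resembles Robinson's normal map [14]. Theorem 6 combines classical continuation [12] with the standard covering of space by shifted grids.

## 2. Notations and definitions

We write $N=\{1,\dots,n\}$, $E$ for the unit matrix, and $e_j$ for its columns. All norms are maximum norms or are induced by them. For $A=[a_{ij}]$ let $A=A_D-A_T-A_S$, where $A_D$ is diagonal and $A_T$, $A_S$ are strictly lower and strictly upper triangular. Let $P_i(A)=\sum_{j\ne i}|a_{ij}|$, and let $A[I,J]$ be the submatrix with rows $I$ and columns $J$.

A matrix $A$ is an H-matrix if $AW$ is strictly diagonally dominant for some positive diagonal $W$. It is a P-matrix if all its principal minors are positive. Every H-matrix with positive diagonal is a P-matrix.

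**Definition 1.** *For $0<\varepsilon<1$, the class $\mathcal O_\varepsilon$ consists of the real square matrices with positive diagonal such that*

*(a) there is a set $I\subset N$ for which $a_{ij}\neq0$, $i\ne j$, implies $i\notin I$ and $j\in I$;*

*(b) $P_i(A)\le\varepsilon a_{ii}$ for all $i\in N$ with at most one exception.*

**Definition 2.** *Let $\mathcal C$ be a class of nonsingular matrices. An input of the problem* Solve$(\mathcal C)$ *consists of integers $n,b$ in unary, with $K=2^b\ge4n$, and a Boolean circuit. It is promised that there is a $C^2$ mapping $F:\mathbf R^n\to\mathbf R^n$ with*

$$F'(x)\in\mathcal C,\qquad \|F(0)\|,\ \|F'(x)\|,\ \|F'(x)^{-1}\|,\ \|F''(x)\|\le K,\qquad x\in\mathbf R^n, \tag{3}$$

*which the circuit evaluates with error at most $K^{-c}$ at the points of $K^{-c}\mathbf Z^n$ of norm at most $K^c$. One has to find $x$ with $\|x-x^*\|\le1/K$.*

Here $c$ is a sufficiently large absolute constant, determined by the proof of Theorem 6. The zero $x^*$ exists and is unique by Lemma 1 below.

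**Definition 3.** *An input of the problem* Line *consists of an integer $T\geq1$ in binary, a label $v_0\in\{-1,1\}^d$, and circuits* Next *and* Test. *Put $v_{t+1}=\mathrm{Next}(v_t,t)$. It is promised that, for $0\le t\le T$, $\mathrm{Test}(v,t)$ accepts if and only if $v=v_t$. One has to find $v_T$.*

This is the sink-of-verifiable-line problem of [2], with the counter $t$ made explicit. It is complete for PromiseUEOPL. Indeed, a unique line with an increasing integer potential gives an input of Line if $v_t$ is taken to be the last vertex of potential at most $t$. The converse is the pebbling reduction of [2], [10], [5].

All reductions are polynomial-time many-one reductions which respect the promises. In a construction with an input of size $s$, we call a quantity *moderate* if it is at most $2^{\pi(s)}$, where the polynomial $\pi$ does not depend on the input. Dimensions are always polynomial in $s$.

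**Definition 4.** *A mapping $F$ in such a construction is called tame if it is $C^2$, the numbers $\|F(0)\|$, $\sup\|F'\|$, $\sup\|F''\|$ are moderate, and $Fx$ can be computed with error $2^{-k}$, for rational $x$, in time polynomial in $s$, $k$ and the length of $x$.*

We fix a nondecreasing $C^2$ function $\chi$ which equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. In between we take $\chi(t)=10u^3-15u^4+6u^5$ with $u=2t-\frac12$. Then $\chi'\le4$ and $|\chi''|\le24$. For $0<\mu\le1$ the staircase

$$q_\mu(t)=\lfloor t\rfloor+\chi\big((t-\lfloor t\rfloor)/\mu\big)$$

is $C^2$ and nondecreasing, and

$$|q_\mu(t)-t|\le1,\qquad q_\mu'(t)\neq0\ \Longrightarrow\ t\in\mathbf Z+(\mu/4,\,3\mu/4). \tag{4}$$

**Lemma 1.** *Let $H:\mathbf R^n\to\mathbf R^n$ be $C^2$, with $\|H'\|,\|(H')^{-1}\|\le B$ and $\|H''\|\le C$, where $B,C\ge1$. Then $H$ is a $C^2$ diffeomorphism and $H^{-1}$ has Lipschitz constant $B$. Let $0<\tau\le1/(2BC)$. From any point within $1/(2BC)$ of $H^{-1}x$, one obtains $H^{-1}x$ with error $\tau$ in $O(\log(1/\tau))$ approximate Newton steps. These need only values of $H$ with error $(\tau/(nBC))^{O(1)}$.*

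*Proof.* The first assertion is Hadamard's theorem, see [12]. With the stated accuracy, difference quotients give $H'$ with error at most $1/(16B)$, so the approximate Jacobian has an inverse of norm at most $16B/15$. If the present error is $e\le1/(2BC)$, the next one, with evaluation and rounding errors included, is at most

$$\frac{16B}{15}\Big(\frac{e}{16B}+\frac{Ce^2}{2}\Big)+\frac\tau4\le\frac e3+\frac\tau4. \qquad\square$$

## 3. On the global solution of systems with one nondominant row

We first note that the class $\mathcal O_\varepsilon$ is very favourable for the local theory.

**Theorem 1.** *Every $A\in\mathcal O_\varepsilon$ is an H-matrix and satisfies (2). If $F$ is $C^2$ and $F'(x^*)\in\mathcal O_\varepsilon$, then the VAOR-Newton method of [9] with $\varphi_i=\partial f_i/\partial x_i$ converges locally for every $\sigma$ and every $0<\omega<2$. Its iteration matrix at $x^*$ has spectral radius $|1-\omega|$.*

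*Proof.* A strictly diagonally dominant matrix satisfies (2) with any $p$. Otherwise let $p$ be the nondominant row. Since $P_p(A)>0$, we have $p\notin I$, and so $a_{jp}=0$ for $j\neq p$. Thus (2) holds, and we may take $w_p=1+P_p(A)/a_{pp}$ and $w_j=1$ for $j\ne p$.

For $A=F'(x^*)$ put $L=A_D^{-1}A_T$ and $U=A_D^{-1}A_S$. By (a), $L^2=LU=UL=U^2=0$. The iteration matrix, given by formula (3) of [9], is

$$(E-\sigma L)^{-1}\big((1-\omega)E+(\omega-\sigma)L+\omega U\big)=(1-\omega)E+\omega\big((1-\sigma)L+U\big).$$

The last summand has square zero, and Ostrowski's theorem [12] applies. $\square$

Our first aim is to approximate a mapping with a P-matrix Jacobian by one whose Jacobian lies in $\mathcal O_\varepsilon$. Property (b) will come from $n$ approximations of the identity, of which all but at most one are almost stationary at any given point.

**Theorem 2.** *For $0<\eta<1$ there are $C^2$ mappings $Y^1,\dots,Y^n:\mathbf R^n\to\mathbf R^n$ such that, for every $y$,*

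$$\|Y^iy-y\|\le\eta\ \text{ for all } i,\qquad \|(Y^i)'(y)\|\le\eta\ \text{ for all } i \text{ with at most one exception.}$$

*If $1/\eta$ is moderate, they are tame.*

*Proof.* Decreasing $\eta$, we may assume that $1/\eta$ is an integer. Put $\delta=\eta/256$, $a=8^{-n-1}$ and

$$\zeta_j(t)=8^{-j}\cos(\pi t/\delta^j),\qquad \phi(y)=\sum_{j\in N}\zeta_j(y_j),\qquad \psi_i(t)=a\Big(q_{1/n}\Big(\frac ta-\frac in\Big)+\frac in\Big).$$

By (4), $|\psi_i(t)-t|\le a$, and for each $t$ at most one of the numbers $\psi_i'(t)$, $i\in N$, is nonzero. The functions

$$\tau_{ij}(y)=8^j\Big(\psi_i(\phi(y))-\sum_{l<j}\zeta_l(y_l)\Big)$$

satisfy

$$|\tau_{ij}(y)-\cos(\pi y_j/\delta^j)|\le\tfrac17. \tag{5}$$

We define the $j$-th component of $Y^i$ by

$$Y^i_j(y)=\delta^j\Big(k+\chi\big(\tfrac12-(-1)^k\tau_{ij}(y)\big)\Big),\qquad k=\lfloor y_j/\delta^j\rfloor .$$

By (5), it is identically $k\delta^j$ on both sides of the hyperplane $y_j=k\delta^j$, sufficiently near it. Hence it is $C^2$. It differs from $y_j$ by at most $\delta^j\le\eta$. If $\psi_i'(\phi(y))=0$, then

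$$\sum_{l\in N}\Big|\frac{\partial Y^i_j}{\partial y_l}(y)\Big|\le4\pi\sum_{l<j}(8\delta)^{j-l}\le64\pi\delta<\eta .$$

Tameness is seen from the formulas. $\square$

**Theorem 3.** *Let $F:\mathbf R^n\to\mathbf R^n$ be $C^2$, with $\|F(0)\|,\|F'\|,\|F''\|\le K$, and let all principal minors of $F'(x)$ be nonnegative for every $x$. For $0<\varepsilon<1$ and $r\ge1$ there is a $C^2$ mapping $\tilde F$ such that*

$$\tilde F'(x)\in\mathcal O_\varepsilon\quad(x\in\mathbf R^n),\qquad \|\tilde Fx-Fx\|\le\varepsilon\quad(\|x\|\le r).$$

*If $F$ is tame and $K$, $r$, $1/\varepsilon$ are moderate, then $\tilde F$ is tame and $\sup\|(\tilde F')^{-1}\|$ is moderate.*

*Proof.* We may take $K$, $r$, $1/\varepsilon$ to be positive integers. Put

$$\kappa=\frac{\varepsilon}{16K^2(1+r)},\quad \mu=\frac{\varepsilon\kappa}{14(r+2)},\quad B=n\Big(\frac5\mu\Big)^{n+1},\quad h_j=(4B^3)^{-j},\quad \eta=\frac{\varepsilon\mu h_n}{B},$$

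where $0\le j\le n$. Then $\kappa K\le\frac12$ and $\eta,h_1,\dots,h_n\le\mu$.

*Construction.* For $i\in N$ let

$$Q_i(t)=h_i\,q_\mu(t/h_i),\qquad R_i(t)=(1-\mu)\int_0^t\chi\Big(\frac{\operatorname{dist}(s,h_i\mathbf Z)}{4\mu h_i}\Big)\,ds .$$

These functions satisfy

$$|Q_i(t)-t|\le h_i,\qquad |R_i(t)-t|\le7\mu(|t|+1),\qquad 0\le R_i'\le1-\mu, \tag{6}$$

and, by (4),

$$Q_i'(t)\ne0,\quad |\tilde t-t|\le\mu h_i/4\quad\Longrightarrow\quad R_i'(\tilde t)=0. \tag{7}$$

For $0\le j\le n$ define

$$Q^{(j)}u=(Q_1(u_1),\dots,Q_j(u_j),u_{j+1},\dots,u_n),\qquad H_ju=u+\kappa F(Q^{(j)}u).$$

The Jacobian of $H_j$ is $E+\kappa F'D$ with a nonnegative diagonal $D$. Expansion in principal minors shows that its determinant is at least $1$. Its norm is at most $3/\mu$, so by Cramer's rule its inverse has norm at most $n(3/\mu)^{n-1}$. In particular,

$$\|H_j'\|,\ \|(H_j')^{-1}\|\le B,\qquad \|H_j''\|\le\frac{20}{\mu^2h_j}\le\frac B{h_j}. \tag{8}$$

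By Lemma 1 we can define $u=u(x)=H_n^{-1}x$ and $y=y(x)=Q^{(n)}u$. Then $u=x-\kappa Fy$ and $\|y'(x)\|\le B$. With the mappings of Theorem 2 we set

$$\tilde u_i=x_i-\kappa f_i(Y^iy),\qquad \tilde f_i(x)=\frac{x_i-R_i(\tilde u_i)}{\kappa},\qquad i\in N .$$

*The Jacobian.* Fix $x$ and let $I=\{j:Q_j'(u_j)\ne0\}$. For $j\notin I$ we have $H_n'(u)e_j=e_j$, and therefore $y'(x)e_j=0$. Row $i$ of $\kappa\tilde F'(x)$ is

$$(1-\rho_i)\,e_i^T+\kappa\rho_i\,f_i'(Y^iy)\,(Y^i)'(y)\,y'(x),\qquad \rho_i=R_i'(\tilde u_i). \tag{9}$$

Since $|\tilde u_i-u_i|\le\eta/2\le\mu h_i/4$, (7) gives $\rho_i=0$ for $i\in I$. So the second term of (9) has nonzero entries only in rows outside $I$ and columns in $I$. This proves (a), and the diagonal entries of $\kappa\tilde F'(x)$ are $1-\rho_i\ge\mu$.

For all $i$ with at most one exception, the second term of (9) has absolute row sum at most $\kappa K\eta B\le\varepsilon\mu$. This proves (b).

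*The approximation.* Let $\|x\|\le r$. From

$$\|y-x\|\le\mu+\kappa\|Fy\|\le\mu+\kappa K(1+r)+\tfrac12\|y-x\|$$

we obtain $\|Y^iy-x\|\le3\mu+\varepsilon/(8K)$. Hence $|f_i(Y^iy)-f_i(x)|\le\varepsilon/2$ and $|\tilde u_i|\le r+1$. By (6),

$$|\tilde f_i(x)-f_i(Y^iy)|=\frac{|\tilde u_i-R_i(\tilde u_i)|}{\kappa}\le\frac{7\mu(r+2)}\kappa=\frac\varepsilon2 .$$

*Tameness.* By (8) and the chain rule, $\tilde F'$ and $\tilde F''$ are moderately bounded. For $A\in\mathcal O_\varepsilon$, property (a) gives

$$A^{-1}=A_D^{-1}+A_D^{-1}(A_T+A_S)A_D^{-1},$$

so the same is true of $(\tilde F')^{-1}$.

It remains to compute $u(x)$ in polynomial time. This is the reason for the different step lengths $h_j$. We compute $u^j=H_j^{-1}x$ for $j=0,1,\dots,n$ in turn. The point $u^0$ is the fixed point of $u\mapsto x-\kappa Fu$, a contraction with constant $\frac12$.

Suppose that $u^{j-1}$ is known with error at most $h_j$. For $|t|\le h_j$ put

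$$w(t)=H_{j-1}^{-1}(x+te_j),\qquad \beta(t)=Q_j(w_j(t)-t)-w_j(t).$$

The distance from $w(t)$ to the known approximation of $u^{j-1}$ is at most $(B+1)h_j\le h_{j-1}/(2B^2)$. By (8) and Lemma 1, Newton's method for the explicit mapping $H_{j-1}$ computes $w(t)$, and hence $\beta(t)$, to any accuracy in polynomial time.

By (6), $\beta(-h_j)\ge0\ge\beta(h_j)$, and $\beta$ has a moderate Lipschitz constant. We apply bisection, stopping as soon as the computed value of $|\beta|$ is small. Until then its sign is reliable. In time polynomial in $k$ and the size of the input we find $t$ with $|\beta(t)|\le2^{-k}$.

For $\hat u=w(t)-te_j$ we have

$$\hat u+\kappa F(Q^{(j-1)}w(t))=x,\qquad Q^{(j)}\hat u-Q^{(j-1)}w(t)=\beta(t)e_j .$$

Thus $\|H_j\hat u-x\|\le|\beta(t)|/2$ and $\|\hat u-u^j\|\le B2^{-k}$. Each stage uses only one stored vector from the preceding stage, so the costs of the stages add up to a polynomial. $\square$

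Next we encode a line in a system of equations.

**Theorem 4.** *Let an input of* Line *be given, let $m$ be the least integer with $2^{m-1}\ge T$, and let $n=md$. There is a tame mapping $G:\mathbf R^n\to\mathbf R^n$ with a zero $z^*$, $\|z^*\|\le1$, whose last $d$ coordinates form $v_T$, such that*

$$G'(z)=(E+X(z))^{-1}(E-Z(z)). \tag{10}$$

*Here $X(z)$ is strictly lower triangular, $Z(z)$ is strictly upper triangular, and their entries are bounded by a polynomial in $n$.*

*Proof.* Extend the line and the two circuits by $v_t=v_T$ for $t>T$. Write $z=(z_1,\dots,z_m)$ with $z_k\in\mathbf R^d$. Starting from $t_m=0$, define for $k=m,m-1,\dots,1$

$$a_k=v_{t_k+2^{k-1}},\qquad \theta_k=\prod_{i=1}^d\chi(a_{k,i}\,z_{k,i}),\qquad t_{k-1}=\begin{cases}t_k+2^{k-1},&\theta_k>\frac12,\\ t_k,&\theta_k\le\frac12.\end{cases}$$

Thus $a_k$ is the label which block $k$ ought to hold. Once it holds that label, the lower blocks turn to the next part of the line. To remove the jumps we put

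$$\gamma_k(\theta)=\chi\big(2m|\theta-\tfrac12|-k+1\big),\qquad s_k=\prod_{l>k}\gamma_k(\theta_l),\qquad r_k=s_ka_k .$$

Each $\gamma_k$ vanishes near $\frac12$, and

$$\gamma_k(0)=\gamma_k(1)=1,\qquad \gamma_k(\theta)>0\ \Longrightarrow\ \gamma_j(\theta)=1\ \text{ for } j<k. \tag{11}$$

The vector $r_k$ depends only on $z_{k+1},\dots,z_m$. We check that it is $C^2$. If no $\theta_l$ with $l>k$ equals $\frac12$ at a given point, then $t_k,\dots,t_m$ are constant near that point. Otherwise take the largest $l>k$ with $\theta_l=\frac12$. Then $t_l$ is locally constant, $\theta_l$ is continuous near the point, and $r_k$ vanishes in a neighbourhood. This also shows that the first two derivatives of $r_k$ are bounded by a polynomial in $n$.

Now define the blocks $g_1,\dots,g_m$ of $G$, in increasing order, by

$$g_k=z_k-\ell_kr_k,\qquad \ell_k=\prod_{j<k}\ \prod_{i=1}^d\chi\big(m-k+1-4m|g_{j,i}|\big). \tag{12}$$

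Each factor of $\ell_k$ is constant near $g_{j,i}=0$, so $G$ is $C^2$. By induction its first two derivatives are bounded by $(2n)^{O(m)}$. Moreover,

$$\ell_k>0\quad\Longrightarrow\quad \ell_j=1\ \text{ and }\ \|z_j-r_j\|=\|g_j\|<\tfrac14\quad\text{for } j<k. \tag{13}$$

Differentiating (12), we get

$$dg_k+r_k\sum_{j<k}\frac{\partial\ell_k}{\partial g_j}\,dg_j=dz_k-\ell_k\sum_{l>k}\frac{\partial r_k}{\partial z_l}\,dz_l,$$

which is (10). Define $z^*$ by $z_k^*=r_k$ for $k=m,\dots,1$. Then (12) gives successively $\ell_k=1$ and $g_k=0$, and $z_m^*=a_m=v_T$.

We have still to evaluate $G$, although the labels $a_k$ may lie far along the line. Suppose that $t_k$ and $v_{t_k}$ are known, as they are for $k=m$. Call $\mathrm{Test}(\operatorname{sgn}z_k,\,t_k+2^{k-1})$, with $\operatorname{sgn}0=1$. If it accepts, then $a_k=\operatorname{sgn}z_k$. If it rejects, then $\theta_k=0$. In both cases we obtain $\theta_k$, $t_{k-1}$ and $v_{t_{k-1}}$ exactly. After $m$ calls we know all $s_k$, as well as $t_0$ and $v_{t_0}$.

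The label $a_k$ is needed in (12) only if $\ell_ks_k>0$. Suppose that this holds and that the $k$-th test rejected, so that $\theta_k=0$. We claim that $\theta_j=1$ for all $j<k$. Assume it for the indices strictly between $j$ and $k$. By (11) and $s_k>0$, every factor of $s_j$ equals $1$, so $r_j=a_j$. By (13), $a_{j,i}z_{j,i}>\frac34$ for all $i$, and hence $\theta_j=1$. The claim follows by downward induction. It gives $t_0=t_k+2^{k-1}-1$, that is,

$$a_k=\mathrm{Next}(v_{t_0},t_0).$$

So (12) is unchanged if we use this one label in place of $a_k$ whenever the $k$-th test rejects. Finally, rounding errors in the recursion (12) grow at most by the factor $(2n)^{O(m)}$. Hence $G$ is tame. $\square$

By (10) all leading principal minors of $G'$ equal $1$. Two constant matrices suffice to make the other principal minors positive as well.

**Theorem 5.** *For the mapping $G$ of Theorem 4 one can compute in polynomial time nonsingular rational matrices $C_1,C_2$ such that $Fx=C_1G(C_2x)$ is tame, $F'(x)$ is a P-matrix for every $x$, and $\sup\|(F')^{-1}\|$ is moderate.*

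*Proof.* Let $V=[i^{\,j-1}]_{i,j\in N}$ and $N_k=\{1,\dots,k\}$. For every $I\subset N$ with $k$ elements, $\det V[I,N_k]$ is a Vandermonde determinant and is at least $1$. For $\alpha,\lambda\in(0,1)$ put

$$D=\operatorname{diag}(\alpha^{n-1},\dots,\alpha,1),\quad \Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^n),\quad C_1=V\Lambda,\quad C_2=D^{-1}V^T .$$

By (10),

$$F'=V\Lambda\,\Gamma\,\Omega,\qquad \Gamma=(E+X)^{-1}D^{-1},\qquad \Omega=(E-DZD^{-1})V^T .$$

The entries of $DZD^{-1}$ are $\alpha^{j-i}Z_{ij}$ with $j>i$. So each minor of $\Omega$ differs from the corresponding minor of $V^T$ by at most $\alpha M_1$, where $M_1$ is moderate and independent of $\alpha$ and $x$. Fix a power of two $\alpha\le1/(2M_1)$ with moderate reciprocal. Then $\det\Omega[N_k,I]\ge\frac12$.

The matrix $\Gamma$ is lower triangular with diagonal entries at least $1$. Therefore

$$\det(\Gamma\Omega)[N_k,I]=\det\Gamma[N_k,N_k]\,\det\Omega[N_k,I]\ge\tfrac12 .$$

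By the Cauchy-Binet formula,

$$\det F'[I,I]=\sum_{|J|=k}\lambda^{\sum_{j\in J}j}\,\det V[I,J]\,\det(\Gamma\Omega)[J,I].$$

The exponent of $\lambda$ is smallest for $J=N_k$, and only there. Hence

$$\det F'[I,I]\ge\lambda^{k(k+1)/2}\big(\tfrac12-\lambda M_2\big),$$

where $M_2$ is moderate and independent of $\lambda$, $x$ and $I$. Fix a power of two $\lambda\le1/(4M_2)$ with moderate reciprocal. All principal minors of $F'$ are then at least $\lambda^{n^2}/4$. The mapping $F$ is tame because $G$ is, and Cramer's rule bounds $(F')^{-1}$. $\square$

In the opposite direction only nonsingularity is needed. The points of a continuation path have to be given names which do not depend on how they were approximated.

**Theorem 6.** *For every class $\mathcal C$ of nonsingular matrices,* Solve$(\mathcal C)$ *reduces to* Line.

*Proof.* Put $T=K^5$, $h=K^{-3}$, $\tau=K^{-4}/16$ and

$$x(t)=F^{-1}\big((1-t/T)F(0)\big),\qquad t=0,1,\dots,T .$$

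Then $x(0)=0$, $x(T)=x^*$, $\|x(t)\|\le K^2$ and $\|x(t+1)-x(t)\|\le h$.

There is a deterministic polynomial-time routine $\mathcal N(x,t)$ which either fails or returns a point within $\tau$ of $x(t)$, and which does not fail if $\|x-x(t)\|\le1/(2K^2)$. It performs the steps prescribed by Lemma 1 for the accuracy $\tau/(4K^2)$. It fails if a step cannot be carried out or if the final computed residual exceeds $\tau/(2K)$. The accuracy needed in the values of $F$ is a fixed negative power of $K$, and this determines $c$ in Definition 2.

For $a=0,1,\dots,n$, divide $\mathbf R^n$ into half-open cubes of side $h$ by the hyperplanes $x_i\in16a\tau+h\mathbf Z$. Parallel hyperplanes of different grids are at least $16\tau$ apart. So each coordinate of $x(t)$ is closer than $8\tau$ to the hyperplanes of at most one grid. Consequently, in at least one of the $n+1$ grids, $x(t)$ is at distance at least $8\tau$ from the boundary of its cube.

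Call a cube *good for* $t$ if $\mathcal N$, started at its centre, returns a point of the cube at distance at least $4\tau$ from its boundary. The cube just found is good. Every good cube contains $x(t)$ at distance at least $3\tau$ from its boundary. Hence each grid has at most one good cube. Let $v_t$ be the good cube with the least $a$, encoded by a label of fixed polynomial length.

Any point within $\tau$ of $x(t)$ lies in all cubes which are good for $t$. From such a point we can therefore compute $v_t$ by examining the $n+1$ cubes which contain it. In particular we can compute $v_0$.

The circuit $\mathrm{Test}(v,t)$ starts $\mathcal N(\cdot,t)$ at the centre of $v$. It rejects if $v$ is malformed or the routine fails. Otherwise it computes $v_t$ and compares it with $v$. The circuit $\mathrm{Next}(v_t,t)$ starts $\mathcal N(\cdot,t+1)$ at the centre of $v_t$, which is within $3h/2\le1/(2K^2)$ of $x(t+1)$, and computes $v_{t+1}$. Finally, the centre of $v_T$ is within $1/K$ of $x^*$. $\square$

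We can now prove the main result.

**Theorem 7.** *Fix $0<\varepsilon<1$, and let $\mathcal C$ be any class of nonsingular matrices which contains $\mathcal O_\varepsilon$. Then* Solve$(\mathcal C)$ *and* Line *reduce to each other, and* Solve$(\mathcal C)$ *is complete for* PromiseUEOPL. *This holds in particular for $\mathcal O_\varepsilon$, for the matrices satisfying (2), for H-matrices, for P-matrices, and for all nonsingular matrices.*

*Proof.* One direction is Theorem 6. Given an input of Line, let $F$ be the mapping of Theorem 5. Its zero is $x^*=C_2^{-1}z^*$. Let $M\geq1$ be a moderate integer bound for $\|x^*\|$, $\|C_2\|$ and $\sup\|(F')^{-1}\|$. Apply Theorem 3 with $r=M+1$ and with $\min\{\varepsilon,1/(4M^2)\}$ in place of $\varepsilon$.

The mapping $x\mapsto F^{-1}(Fx-\tilde Fx)$ takes the closed ball of radius $1/(4M)$ about $x^*$ into itself. By Brouwer's theorem it has a fixed point there, and this point is the unique zero of $\tilde F$.

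Choose a moderate $K=2^b\ge\max\{4n,4M\}$ for which $\tilde F$ satisfies (3). Since $\tilde F$ is tame, its evaluation circuit can be built in polynomial time. This gives an input of Solve$(\mathcal O_\varepsilon)$, and hence of Solve$(\mathcal C)$. Any answer $x$ satisfies $\|x-x^*\|\le1/(2M)$, so $\|C_2x-z^*\|\le\frac12$. The signs of the last $d$ coordinates of $C_2x$ form $v_T$.

The listed classes contain $\mathcal O_\varepsilon$ by Theorem 1. Matrices satisfying (2) are H-matrices by [9], and so are nonsingular. $\square$

By [5], a polynomial-time algorithm for Solve$(\mathcal O_\varepsilon)$ would therefore solve P-matrix linear complementarity problems, unique sink orientations and simple stochastic games in polynomial time. By [2], no such algorithm exists if there are subexponentially secure indistinguishability obfuscators and injective one-way functions. For methods which only evaluate $F$, no assumption is needed.

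**Corollary.** *Fix $0<\varepsilon<1$. There is $c_1>0$ such that, for all large $n=2m^2$ and some $b$ polynomial in $n$, the following holds. Suppose that a method, possibly randomized, learns about $F$ only by requesting approximate values at rational points. Suppose also that it finds $x^*$ within $2^{-b}$, with probability at least $\frac12$, whenever (3) holds with $\mathcal C=\mathcal O_\varepsilon$. Then, in the worst case, its requests and the answers contain at least $2^{c_1\sqrt n}$ binary digits in total.*

*Proof.* Take $d=2m$ and $T=2^{m-1}$, and choose $v_1,\dots,v_T$ independently and uniformly. Let $\mathrm{Next}(v,t)=v$ for $v\ne v_t$. To produce $v_T$ with fewer than $T$ calls of Next and Test, one must guess some label $v_t$ which Next has not supplied. This has probability at most $T/(2^d-T)<\frac12$.

In the proof of Theorem 7 the line is used only through such calls, and all bounds depend only on $m$ and $\varepsilon$. One evaluation of $\tilde F$ needs a number of calls polynomial in $m$ and in the number of digits involved. The assertion follows. $\square$

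The exceptional row cannot be dropped from the Corollary. If all rows of $F'$ are dominant with margin $1/K$ and the diagonal is positive, then $x\mapsto x-Fx/K$ is a contraction in the maximum norm, and polynomially many evaluations suffice by [4].

The bound $K$ in our hard systems is exponential in a power of $n$. A large bound is necessary, since continuation solves (1) in $K^{O(1)}$ steps. Thus Theorem 7 concerns algorithms whose cost is polynomial in the number of digits of the data. It treats the conditions on the Jacobian as promises, and it makes no assertion about the subclasses (4), (5) and (7) of [9], which do not contain $\mathcal O_\varepsilon$.
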